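# Four Replicates Are Necessary and Sufficient to Test Noise Homogeneity with an Arbitrary Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive noise model places no restriction on the regression function, yet existing kernel tests of the model need an accurate estimate of it. We determine what can be tested when the covariate takes $K$ values and the regression function is arbitrary. With three responses per value, no test is uniformly consistent. With four, a new kernel statistic detects a covariate–residual covariance operator of norm $n^{-1/2}$, as if the residuals were observed. We obtain minimax rates, sharp up to constants, for fixed and random designs. For a uniform covariate, detecting heterogeneity of root mean square size $\varepsilon$ takes order $K^{3/4}/\varepsilon+K^{1/2}/\varepsilon^2$ observations, so most covariate values need never be seen. Estimating the dependence is harder than detecting it: for bounded noise, the threshold for root-$n$ estimation is $(1+o(1))\log K/\log\log K$ replicates.

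## 1 Introduction

The additive noise model states that $Y=m(X)+\xi$ with $\xi$ independent of $X$. Its goodness of fit decides causal directions (Peters et al., 2011, 2014) and justifies pooling residuals across groups. The usual tests estimate $m$ and look for dependence in the fitted residuals (Einmahl and Van Keilegom, 2008; Sen and Sen, 2014). Wornbard, Shen, Meunier and Gretton (2026) made this approach valid for flexible learners by debiasing the kernel covariance operator $\Psi$ between covariate and residual. Their guarantee requires $\|\widehat m-m\|=o_p(n^{-1/4})$. We ask how much of that requirement belongs to the testing problem itself.

Suppose that $X$ takes $K$ values, each observed $T$ times, and that nothing links the $K$ values of $m$. Short panels and experiments with many conditions have this form. Cell means have error of order $T^{-1/2}$, so the requirement becomes $T\gg\sqrt n$, where $n=KT$. In likelihood models, higher-order orthogonalization lowers such requirements to a small power of $n$ (Bonhomme et al., 2024). When $T$ is bounded, the residuals cannot in general be recovered at all.

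If residuals were observed, two replicates would suffice to compare many distributions (Zhan and Hart, 2014). If a common noise law is *assumed*, differences among three replicates identify it under mild conditions (Prokhorov, 1965; Kotlarski, 1967; Evdokimov and White, 2012). Testing is a different problem, because under the alternative the data reveal only a mixture over cells. Pairwise differences lose the phase of the characteristic function and cannot tell a law from its mirror image. Differences within triples keep the phase, but the usual unbiased estimate of a squared distance between their laws uses six replicates.

Our starting point is an exchange of roles. Take responses $Y_t$ from one cell and $Z_t$ from another, and compare

$$
(Y_1+Z_3,\;Y_2+Z_3)\qquad\text{with}\qquad (Z_1+Y_3,\;Z_2+Y_3).
$$

Both unknown means enter the two vectors in the same way. Under mild conditions, the vectors have the same law exactly when the two cells have the same noise. A squared kernel distance between them can be estimated without bias from four responses per cell.

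**Contributions.** We show that this discrepancy bounds the kernel distance between centered noise laws, even when their characteristic functions have zeros (Theorem 1). It gives a test with finite-sample guarantees for every regression function (Theorem 2). An exact distributional identity shows that three replicates cannot suffice (Theorem 3). Our main result gives matching minimax rates for three designs (Theorem 4). We also locate the threshold for estimating $\|\Psi\|$ (Theorem 5).

Several tools come from earlier work. The vectors above have the form studied by Kotlarski (1967), and Law et al. (2017) combined observations across samples to obtain invariance to symmetric noise. Our treatment of random cell counts follows Canonne et al. (2018), who studied conditional independence.

**Outline.** Section 2 defines the problem and Section 3 constructs the test. Section 4 states the optimality results, and Section 5 discusses their scope. Proofs are in the appendix.

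## 2 Problem Setup

The covariate takes values $x_1,\dots,x_K$, called cells, with weights $p_i$. In cell $i$ we observe $n_i$ independent real responses $m_i+\xi$, where $\xi\sim F_i$ has mean zero. Cells are independent given the counts, and the numbers $m_i$ are arbitrary. We test

$$
H_0:\ F_1=\dots=F_K .
$$

We consider three designs.

- **Balanced:** $n_i=T$, $n=KT$ and $p_i=1/K$.
- **Uniform:** $n$ i.i.d. observations with $X$ uniform on the cells.
- **General:** $n$ i.i.d. observations with an arbitrary unknown law $p$ for $X$.

Let $k$ be a kernel on the covariate with $k(x,x)\le1$. Let $l(y,y')=\exp\{-(y-y')^2/(2\gamma^2)\}$. Write $\varphi_k,\varphi_l$ for their feature maps, and set

$$
\mu_F=\int\varphi_l\,dF,\qquad \mu_i=\mu_{F_i},\qquad \kappa_i=\varphi_k(x_i)-\sum_jp_j\varphi_k(x_j).
$$

We measure heterogeneity by

$$
\Psi=\sum_ip_i\,\kappa_i\otimes\mu_i,\qquad D^2=\frac12\sum_{i,j}p_ip_j\|\mu_i-\mu_j\|^2 .
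$$

The operator $\Psi$ is the target of Wornbard et al. (2026), and $\|\Psi\|^2$ is the HSIC between covariate and residual. The quantity $D^2$ is the variance of the conditional embedding (cf. Deb et al., 2020). It also registers heterogeneity that is unrelated to the geometry of $k$. By Cauchy–Schwarz, $\|\Psi\|\le D\le1$.

**Assumption 1 (Moments).** Each noise law satisfies $\mathbb E\xi^6\le M^6$.

**Assumption 2 (Average spectral decay).** The characteristic function $\psi$ of each noise law satisfies, for all $R>0$,

$$
\frac1R\int_0^R\log\frac1{|\psi(u)|}\,du\le\Lambda(R):=L+\beta R^2,\qquad \beta=\gamma^2/80,\quad L>0 .
$$

Under the null we impose only Assumption 1. Under the alternative we impose both. Assumption 2 allows zeros and needs no density. For suitable $L$ it covers all centered laws on a given bounded interval (Lemma 1), as well as Laplace, logistic, gamma and Student laws. It covers normal laws of variance at most $6\beta$. Proposition 6 shows that some restriction on $\beta/\gamma^2$ is necessary.

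Lower bounds involving $\Psi$ also need a kernel that distinguishes some cells from others.

**Assumption 3 (Nondegenerate covariate kernel).** Some set $\mathcal A$ of at most $K/2$ cells satisfies $\|K^{-1}\sum_{i\in\mathcal A}\kappa_i\|\ge c_0>0$.

Examples are a Gaussian kernel on an equispaced grid in $[0,1]$, and the indicator kernel of a balanced binary treatment.

Fix $\alpha\in(0,1/2)$. The minimax radius $\rho_\Psi$ is the infimum of those $\rho$ for which some level-$\alpha$ test has power at least $1-\alpha$ whenever $\|\Psi\|\ge\rho$. Define $\rho_D$ likewise. Constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha,M,L,\gamma,c_0$ unless stated otherwise.

## 3 The Swap Test

Let $F,G$ have finite third moments and characteristic functions $\phi,\psi$. For independent $Y_t\sim F$ and $Z_t\sim G$, put $A=(Y_1+Z_3,Y_2+Z_3)$ and $\widetilde A=(Z_1+Y_3,Z_2+Y_3)$. With primes denoting independent copies and $|\cdot|$ the Euclidean norm, define the *swap discrepancy*

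$$
S(F,G)=\mathbb E|A-A'|^3+\mathbb E|\widetilde A-\widetilde A'|^3-2\,\mathbb E|A-\widetilde A|^3 .
$$

This is a cubic analogue of the energy distance (Székely and Rizzo, 2013). It equals $\mathbb E\,h(Y_1,\dots,Y_4;Z_1,\dots,Z_4)$, where

$$
\begin{aligned}
h(y;z)={}&\big|(y_1-y_3+z_1-z_2,\ y_2-y_4+z_1-z_2)\big|^3\\
&+\big|(z_1-z_3+y_1-y_2,\ z_2-z_4+y_1-y_2)\big|^3\\
&-2\big|(y_1-y_3-z_1+z_3,\ y_2-y_3-z_2+z_3)\big|^3 .
\end{aligned}
$$

Shifting either sample leaves $h$ unchanged.

**Intuition.** The characteristic functions of $A$ and $\widetilde A$ differ by

$$
H(u,v)=\phi(u)\phi(v)\psi(u+v)-\psi(u)\psi(v)\phi(u+v).
$$

So $H=0$ is Cauchy's equation for $\phi/\psi$, whose solutions correspond to shifts. Each frequency can be written as $u+v$ in many ways, which lets us avoid the zeros of $\psi$. The cubic power puts enough weight on low frequencies to control centering at the mean.

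Let $\Omega(d\omega)\propto|\omega|^{-5}d\omega$ on $\mathbb R^2$, normalized so that

$$
\int\Big\{\cos\langle\omega,z\rangle-1+\tfrac12\langle\omega,z\rangle^2\Big\}\,\Omega(d\omega)=|z|^3. \tag{1}
$$

This is possible because the integral converges, is rotation invariant and is homogeneous of degree three.

**Theorem 1 (Identification and stability).**

(a) $S(F,G)=\int|H|^2\,d\Omega$.

(b) If $\psi\ne0$ on a dense set, then $S(F,G)=0$ if and only if $F$ is a shift of $G$.

(c) If $F,G$ are centered and satisfy Assumption 1, and $G$ satisfies Assumption 2, then $\|\mu_F-\mu_G\|^2\le C\,S(F,G)$.

### 3.1 Test statistic and finite-sample guarantee

Discard the cells with fewer than four responses. Let $J$ be the number that remain, and set

$$
w_i=n_i\mathbf 1\{n_i\ge4\},\qquad N=\sum_iw_i,\qquad q_i=w_i/N .
$$

Write $\Psi_q$, $D_q$ and $\kappa_i^q$ for the quantities of Section 2 with weights $q$. Let $\widehat S_{ij}$ be the average of $h$ over ordered quadruples of distinct responses from cell $i$ and from cell $j$.

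For $z\in\mathbb R^2$, define $\zeta(z)\in L^2(\Omega)$ by $\zeta(z)(\omega)=e^{\mathrm i\langle\omega,z\rangle}-1-\mathrm i\langle\omega,z\rangle$. Equation (1) and its gradient give

$$
\langle\zeta(z),\zeta(z')\rangle=|z-z'|^3-|z|^3-|z'|^3+3(|z|+|z'|)\langle z,z'\rangle .
$$

Let $\widehat\zeta_i$ be the average of $\zeta(y_1-y_3,y_2-y_3)$ over ordered triples of distinct responses in cell $i$. Our two statistics are

$$
\widehat\Delta=\sum_{i\ne j}q_iq_j\widehat S_{ij},\qquad \widehat\Xi=\sum_iq_i\,\kappa_i^q\otimes\widehat\zeta_i .
$$

Thus $\|\widehat\Xi\|^2$ is an HSIC between the covariate and within-cell differences. The *swap test* rejects when $J\ge2$ and

$$
\widehat\Delta>C_0\sqrt J/N\qquad\text{or}\qquad\|\widehat\Xi\|>C_0/\sqrt N .
$$

**Theorem 2 (Level and power).** There are constants $C_0=C_0(\alpha,M)$ and $C_1$ such that the following hold for all counts $(n_i)$ and all $m$.

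(a) Under $H_0$ and Assumption 1, the test rejects with probability at most $\alpha$.

(b) Under Assumptions 1 and 2, with $J\ge2$, it rejects with probability at least $1-\alpha/2$ whenever $\|\Psi_q\|\ge C_1/\sqrt N$ or $D_q^2\ge C_1\sqrt J/N$.

**Remark (Calibration without $M$).** In a balanced design, the vectors of within-cell differences are i.i.d. across cells under $H_0$. Permuting cells therefore calibrates $\|\widehat\Xi\|$ exactly. Also, $\widehat S_{12},\widehat S_{34},\dots$ are i.i.d. with mean zero. If their variance is positive, a one-sided $t$-test on them is asymptotically exact for fixed $T$ and a fixed noise law.

## 4 Optimality

### 4.1 Three replicates do not suffice

For $|a|\le1$, let $G_a$ have density $\frac12e^{-|y|}(1+a\operatorname{sgn}y)$. Thus $G_0$ is Laplace, $G_1$ is exponential and $G_{-1}$ is its reflection. Generate a cell by drawing one location and adding $r$ i.i.d. errors, in one of two ways.

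| Law of the cell | Probability | Location law | Error law |
|---|---|---|---|
| $P_r$ | $1$ | $G_0$ | $G_{1/2}$ |
| $Q_r$ | $3/4$ | $G_{1/2}$ | $G_0$ |
| | $3/16$ | $G_0$ | $G_1$ |
| | $1/16$ | $G_0$ | $G_{-1}$ |

The mean of the error is absorbed into $m_i$. Under the first scheme all cells share one noise law. Under the second, the noise differs across cells in both variance and skewness.

**Theorem 3 (Exact indistinguishability).** For $r\le3$, $P_r=Q_r$. For every $r$, $dQ_r/dP_r\le2\cdot4^r$.

### 4.2 Minimax rates

**Theorem 4 (Main result).** Let $K$ exceed a sufficiently large constant. Each minimax radius has the order of the minimum of $1$ and the corresponding entry below. Assumption 3 is needed only for the lower bounds on $\rho_\Psi$.

| Design | $\rho_\Psi$ | $\rho_D$ |
|---|---|---|
| Balanced, $T\le3$ | $1$ | $1$ |
| Balanced, $T\ge4$ | $n^{-1/2}$ | $K^{1/4}n^{-1/2}$ |
| Uniform | $n^{-1/2}+K^{3/2}n^{-2}$ | $K^{1/4}n^{-1/2}+K^{3/4}n^{-1}$ |

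In the general design,

$$
\rho_D^2\asymp\min\big\{1,\ K^{3/4}\min(n,K)^{1/8}/n\big\}.
$$

The swap test attains all these rates, after Poisson subsampling in the random designs. The lower bounds for $T\ge4$ hold even when $m$ is known.

With a uniform covariate, the root-$n$ rate for $\Psi$ is therefore available exactly when $n\gtrsim K$. The $n^{-1/4}$ condition on cell means asks for $n\gg K^2$. Detecting a small fixed amount of heterogeneity takes order $K^{3/4}$ observations with a uniform covariate, and order $K^{6/7}$ with an arbitrary one. The exponent $6/7$ also occurs in Canonne et al. (2018), where fourfold ties are likewise the first informative ones.

### 4.3 Estimating the dependence measure

No fixed number of replicates suffices to estimate $\|\Psi\|$ consistently.

**Theorem 5 (Estimation threshold).** Consider the balanced design under Assumption 3, with arbitrary centered noise laws on $[-b,b]$. With constants depending on $b,\gamma,c_0$,

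$$
(CT)^{-T/2}-K^{-1/2}\ \le\ \inf_{\widehat\theta}\,\sup\,\mathbb E\big|\widehat\theta-\|\Psi\|\big|\ \le\ Cn^{-1/2}+(C/T)^{T/2}.
$$

Hence, for each $\epsilon>0$, root-$n$ estimation as $K\to\infty$ is possible if $T\ge(1+\epsilon)\log K/\log\log K$. It is impossible if $T\le(1-\epsilon)\log K/\log\log K$.

Finally, bounded responses do not restore polynomial rates with three replicates, and Assumption 2 cannot be dropped.

**Proposition 6.** Consider the balanced design under Assumption 3, with $M$ and $L$ sufficiently large and $K\to\infty$.

(a) If $T\le3$ and both hypotheses are restricted to $|Y|\le1$, then $\rho_D\ge c(\log K)^{-2}$ and $\rho_\Psi\ge c(\log K)^{-4}$.

(b) If $T\ge4$ is fixed and Assumption 2 is used with some $\beta>T\gamma^2/12$, then $\sqrt n\,\rho_\Psi\to\infty$.

## 5 Discussion

An accurate regression estimate is not needed to test the additive noise model. With four responses per covariate value, an arbitrary unknown regression function costs only a constant factor. With three, it rules out uniformly consistent testing.

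Ties are essential when $m$ is unrestricted. For $X$ uniform on $[0,1]$, apply Theorem 3 on $K$ equal intervals and let $K\to\infty$. The chance that some interval holds four observations tends to zero, while $D$ stays bounded below. No test then has worst-case power above its level, in the spirit of Shah and Peters (2020).

Our results concern scalar responses and a Gaussian residual kernel, and the constants are not optimized. The null is homogeneity across all cells. Wornbard et al. (2026) also consider the weaker null that noise laws agree after averaging over additional covariates, which our test does not address. For bounded responses with three replicates we prove only the logarithmic lower bounds above.

## A Guide to the appendix and notation

Appendix B proves Theorem 1 and a corresponding bound for $\Psi$. Appendix C proves Theorem 2 and the upper bounds in Theorem 4. Appendix D contains the testing lower bounds, and Appendix E proves Theorem 5.

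| Notation | Meaning |
|---|---|
| $\phi_i$ | Characteristic function of $F_i$ |
| $\nu$ | Density of $N(0,\gamma^{-2})$, so that $\langle\mu_i,\mu_j\rangle=\int\phi_i\overline{\phi_j}\,\nu$ |
| $B_i(u,v)$ | $\phi_i(u)\phi_i(v)\overline{\phi_i(u+v)}$, so that $\mathbb E\widehat\zeta_i=B_i-1$ |
| $S_{ij}$, $\Delta$ | $S(F_i,F_j)$ and $\sum_{i,j}q_iq_jS_{ij}=\mathbb E\widehat\Delta$ |
| $\Xi$ | $\sum_iq_i\kappa_i^q\otimes(B_i-1)=\mathbb E\widehat\Xi$ |

Expectations in this table are conditional on the counts.

## B Stability of the swap discrepancy

**Lemma 1.** A centered law on $[-b,b]$ satisfies Assumption 2 whenever $L\ge\pi^2b^2/(4\beta)$.

*Proof.* The function $e^{\mathrm ibz}\psi(z)$ is bounded and analytic in the upper half-plane. Jensen's inequality gives $\psi(\mathrm iR)\ge1$. The Poisson inequality for bounded analytic functions then gives

$$
-bR\le\frac1\pi\int\frac{R}{R^2+u^2}\log|\psi(u)|\,du\le\frac1{\pi R}\int_0^R\log|\psi(u)|\,du .
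$$

Finally, $\pi bR\le\pi^2b^2/(4\beta)+\beta R^2$. ∎

Let $\mathcal C_R=\{(tw,(1-t)w):0<w\le R,\ 1/3\le t\le2/3\}$. For functions $g$ of one variable and $e$ of two, put

$$
[g]_R^2=\int_0^R|g(w)|^2w^{-4}\,dw,\qquad \|e\|_R^2=\int_{\mathcal C_R}|e|^2\,d\Omega .
$$

**Lemma 2 (Propagation across frequencies).** Let $\psi$ belong to a centered law satisfying Assumptions 1 and 2. Let $g,e\ge0$ be measurable, with $g(u)/u^2$ bounded. Suppose that for all $u,v>0$,

$$
|\psi(u)\psi(v)|\,g(u+v)\le g(u)+g(v)+e(u,v). \tag{2}
$$

Then $[g]_R\le\Gamma(R)\|e\|_R$ for all $R>0$, where $\Gamma(R)=C(1+R)^Ce^{0.08\gamma^2R^2}$.

*Proof.* Let $t$ be uniform on $[1/3,2/3]$. Let $\bar g(w)$ be the expectation of the right side of (2) at $(tw,(1-t)w)$.

We have $[g(t\,\cdot)]_R=t^{3/2}[g]_{tR}$ and $t^{3/2}+(1-t)^{3/2}\le3/4$. On $\mathcal C_R$, the measure $\Omega$ is comparable to $w^{-4}dw\,dt$. Minkowski's inequality therefore gives

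$$
[\bar g]_R\le\tfrac34[g]_{2R/3}+C\|e\|_R. \tag{3}
$$

If $u+v\le1/(2M)$, then $|\psi(u)\psi(v)|\ge1-M^2(u^2+v^2)/2\ge7/8$. Thus $\frac78g\le\bar g$ on $(0,1/(2M)]$. Since $[g]_R$ is finite, (3) yields

$$
[g]_R\le C\|e\|_R\qquad\text{for }R\le1/(2M). \tag{4}
$$

For general $w$, Assumption 2 gives

$$
\mathbb E_t\log\frac1{|\psi(tw)\psi((1-t)w)|}=\frac6w\int_{w/3}^{2w/3}\log\frac1{|\psi|}\le4\Lambda(2w/3).
$$

The logarithm is nonnegative, so it is at most $8\Lambda(2w/3)$ with probability at least $1/2$. Averaging (2) over that event gives $g(w)\le2e^{8\Lambda(2w/3)}\bar g(w)$. Hence

$$
[g]_R\le2e^{8\Lambda(2R/3)}\big([g]_{2R/3}+C\|e\|_R\big).
$$

After at most $C+C\log(1+R)$ iterations we reach the range of (4). The factors $2e^{8L}$ contribute a power of $1+R$. The remaining exponents sum to at most $8\beta R^2\sum_{j\ge1}(4/9)^j=0.08\gamma^2R^2$. ∎

For even $g$ we will use

$$
\int g^2\nu\le2\sum_{R=1}^\infty R^4\nu(R-1)[g]_R^2,\qquad \sum_{R=1}^\infty R^7\nu(R-1)\Gamma(R)^6<\infty. \tag{5}
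$$

The second series converges because $6\times0.08<1/2$.

**Proof of Theorem 1.** (a) The vectors $A$ and $\widetilde A$ have equal means. The difference $\varrho$ of their laws therefore annihilates affine functions. Integrating the integrand of (1) at $z-z'$ against $\varrho(dz)\varrho(dz')$ leaves only $|H(\omega)|^2$. That integrand is nonnegative, so Tonelli's theorem applies to each of the three expectations in $S$.

(b) By shift invariance we may center both laws. Clearly $S(G,G)=0$. Conversely, $S=0$ implies $H\equiv0$ by continuity. Near zero, $r=\phi/\psi$ satisfies $r(u)=r(2^{-j}u)^{2^j}$ and $r(u)=1+O(u^2)$. Thus $r=1$ there.

Suppose that $\phi=\psi$ on $(-R,R)$ and $|w|<2R$. Since $\{\psi\ne0\}$ is open and dense, we can write $w=u+v$ with $|u|,|v|<R$ and $\psi(u)\psi(v)\ne0$. Then $H(u,v)=0$ gives $\phi(w)=\psi(w)$. Iterating proves $\phi=\psi$.

(c) Put $\delta=\phi-\psi$, so that $|\delta(u)|\le M^2u^2$. We have

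$$
H(u,v)=\psi(u+v)\{\phi(u)\phi(v)-\psi(u)\psi(v)\}-\psi(u)\psi(v)\delta(u+v).
$$

Thus (2) holds with $g=|\delta|$ and $e=|H|$. Lemma 2 gives

$$
[\delta]_R^2\le\Gamma(R)^2S(F,G), \tag{6}
$$

and (5) completes the proof. ∎

**Lemma 3.** Under Assumptions 1 and 2, $D_q^2\le C\Delta$ and $\|\Psi_q\|\le C(\|\Xi\|+\Delta)$.

The second bound involves $\Delta$ rather than its square root. This is what yields the root-$n$ rate.

*Proof.* The first bound follows by averaging Theorem 1(c).

For the second, choose $j$ with $\sum_iq_iS_{ij}\le\Delta$. Put $\psi=\phi_j$, $\delta_i=\phi_i-\psi$ and

$$
g(u)=\Big\|\sum_iq_i\delta_i(u)\kappa_i^q\Big\|,
$$

with the norm taken in the complexified RKHS. Conjugation preserves this norm, so $g$ is even. Also $g(u)\le2M^2u^2$. Since $\sum_iq_i\kappa_i^q=0$, we have $\|\Psi_q\|^2=\int g^2\nu$.

With $w=u+v$, expansion of the product gives

$$
B_i-B_j=\delta_i(u)\psi(v)\overline{\psi(w)}+\psi(u)\delta_i(v)\overline{\psi(w)}+\psi(u)\psi(v)\overline{\delta_i(w)}+r_i,
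$$

where

$$
|r_i|\le|\delta_i(u)\delta_i(v)|+|\delta_i(u)\delta_i(w)|+|\delta_i(v)\delta_i(w)| .
$$

Multiplying by $q_i\kappa_i^q$ and summing shows that (2) holds with $e(u,v)=\|\Xi(u,v)\|+\sum_iq_i|r_i(u,v)|$.

Let $a,a'$ be any two of $u,v,w$. The change of variables to $(a,a')$ has Jacobian of modulus one. On $\mathcal C_R$ we have $|(u,v)|^{-5}\le CR^3(aa')^{-4}$. With (6), this gives

$$
\|r_i\|_R\le CR^{3/2}[\delta_i]_R^2\le CR^{3/2}\Gamma(R)^2S_{ij}.
$$

Lemma 2 now yields $[g]_R\le\Gamma(R)\|\Xi\|+CR^{3/2}\Gamma(R)^3\Delta$. Apply (5). ∎

## C Analysis of the test

**Lemma 4.** For fixed counts, under Assumption 1 and with $C=C(M)$,

$$
\operatorname{Var}\widehat\Delta\le C\Big(\frac\Delta N+\frac J{N^2}\Big),\qquad \mathbb E\|\widehat\Xi-\Xi\|^2\le\frac CN .
$$

*Proof.* By invariance take $m=0$. Then $\mathbb Eh^2\le C$.

We first bound the linear Hoeffding projection of $h$. Let $F^t=(1-t)F_i+t\delta_y$, where $\delta_y$ here is a point mass. Let $H_t$ be the function $H$ for the pair $(F^t,F_j)$. It is quadratic in $t$, so $\dot H_0=-3H_0+4H_{1/2}-H_1$. Moreover, $\|H_t\|^2=S(F^t,F_j)\le C(1+|y|^3)$ for $t\in[0,1]$. Therefore

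$$
\ell(y):=\sum_{r=1}^4\big(\mathbb E[h\mid Y_r=y]-S_{ij}\big)=\frac d{dt}S(F^t,F_j)\Big|_{t=0}=2\operatorname{Re}\langle H_0,\dot H_0\rangle
$$

satisfies $\int\ell^2\,dF_i\le CS_{ij}$.

The kernel $h$ is symmetric in its two samples. Write

$$
\widehat S_{ij}-S_{ij}=U_{ij}+U_{ji}+V_{ij},
$$

where $U_{ij}$ is the centered conditional expectation given cell $i$. A Hoeffding component of order $(r,r')$ has variance at most $C\binom{n_i}{r}^{-1}\binom{n_j}{r'}^{-1}$ (Lee, 1990). Together with the bound on $\ell$, this gives

$$
\mathbb EU_{ij}^2\le C(S_{ij}/n_i+1/n_i^2),\qquad \mathbb EV_{ij}^2\le C/(n_in_j).
$$

The $V_{ij}$, $i<j$, are orthogonal to each other and to all the $U$ terms. By independence of cells and Jensen's inequality,

$$
\operatorname{Var}\widehat\Delta\le4\sum_iq_i^2\sum_{j\ne i}q_j\,\mathbb EU_{ij}^2+4\sum_{i<j}q_i^2q_j^2\,\mathbb EV_{ij}^2 .
$$

Substituting $q_i/n_i=1/N$ for retained cells proves the first claim.

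Since $\|\zeta(z)\|^2=4|z|^3$, the U-statistic $\widehat\zeta_i$ has variance at most $C/n_i$. Summing over independent cells proves the second claim. ∎

**Proof of Theorem 2.** Under $H_0$ we have $\Delta=0$ and $\Xi=0$. Part (a) follows from Lemma 4 and Chebyshev's inequality.

Under either condition in (b), Lemma 3 and $J\le N$ imply that $\Delta\ge cC_1\sqrt J/N$ or $\|\Xi\|\ge cC_1/\sqrt N$. In the first case,

$$
\mathbb P(\widehat\Delta\le\Delta/2)\le\frac C{N\Delta}+\frac{CJ}{(N\Delta)^2}.
$$

In the second, $\mathbb P(\|\widehat\Xi\|\le\|\Xi\|/2)\le C/(N\|\Xi\|^2)$. Take $C_1$ large. ∎

**Proof of the upper bounds in Theorem 4.** The bound $1$ is trivial, and the balanced case with $T\ge4$ is Theorem 2. In the random designs, suppose that the relevant measure exceeds $C_2$ times the stated rate, with $C_2$ large. Both measures are at most one, so $n\ge C_2^2$. Below, "with high probability" means with failure probability less than $\alpha/20$.

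Draw $n'\sim\mathrm{Poisson}(n/2)$. Apply the test to the first $n'$ observations, and accept if $n'>n$. This preserves the level and costs at most $2/n$ in power. We may therefore take the counts to be independent Poisson variables with means $\lambda_i=np_i/2$. Then

$$
\bar w_i:=\mathbb Ew_i\asymp\min(\lambda_i,\lambda_i^4),\qquad\operatorname{Var}w_i\le C\bar w_i .
$$

The variance bound follows from $\mathbb Ew_i^2\le C\lambda_i^4$ when $\lambda_i\le1$, and from $|w_i-n_i|\le3$ otherwise.

*The retained signal.* Let $\mu_*$ be the $\bar w$-weighted mean of the $\mu_i$. Put $d_i=\|\mu_i-\mu_*\|\le2$ and $\bar Q=\sum_i\bar w_id_i^2$. We have

$$
ND_q^2=Q-\|V\|^2/N,\qquad Q=\sum_iw_id_i^2,\quad V=\sum_iw_i(\mu_i-\mu_*).
$$

Here $\mathbb EQ=\bar Q$, $\operatorname{Var}Q\le C\bar Q$, $\mathbb E\|V\|^2\le C\bar Q$ and $N\ge Q/4$. With probability at least $1-C/\bar Q$, both $Q\ge3\bar Q/4$ and $\|V\|^2\le\bar Q^2/32$ hold. On that event,

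$$
ND_q^2\ge\bar Q/2. \tag{7}
$$

*Uniform design, $D$.* Put $\lambda=n/(2K)$ and $a=\sqrt K\min(1,\lambda^2)$. Then $\mathbb EJ\le a^2$ and $\bar Q=K\bar w_1D^2\ge cC_2^2a$. The separation condition and $D\le1$ also force $a\ge1$. By (7) and Markov's inequality, $ND_q^2\ge C_1\sqrt J>0$ with high probability. Apply Theorem 2.

*Uniform design, $\Psi$.* The stated rate has order $\bar N^{-1/2}$, where $\bar N=K\bar w_1$. With high probability $N\ge\bar N/2$. For vectors $v_i$ in a Hilbert unit ball with average $\bar v$,

$$
\mathbb E\Big\|\sum_iw_i(v_i-\bar v)\Big\|^2\le C\bar N .
$$

Apply this to $\varphi_k(x_i)$, to $\mu_i$ and to their tensor products. With high probability, $\|\Psi_q-\Psi\|\le C\bar N^{-1/2}$. Hence $\|\Psi_q\|\ge C_1/\sqrt N$, and Theorem 2 applies.

*General design.* Put $s=\sum_i\lambda_id_i^2/4\ge nD^2/8$. If cells with $\lambda_i\ge1$ contribute half of $s$, then $\bar Q\ge cs$. Otherwise, Jensen's inequality gives

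$$
\bar Q\ge c\sum_{\lambda_i<1}(\lambda_id_i^2/4)^4\ge cs^4/K^3 .
$$

In both cases $\bar Q\ge cC_2^2\sqrt{\min(n,K)}$. Since $J\le\min(n,K)$ when $n'\le n$, (7) and Theorem 2 finish the proof. ∎

## D Lower bounds for testing

**Proof of Theorem 3.** The characteristic function of $G_a$ is $(1+\mathrm iau)/(1+u^2)$. Take $r=3$, and let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $\mathrm iu_1,\mathrm iu_2,\mathrm iu_3$. The characteristic functions of $P_3$ and $Q_3$ have the common denominator $\{1+(\sum_tu_t)^2\}\prod_t(1+u_t^2)$. The numerator for $P_3$ is

$$
1+\tfrac12e_1+\tfrac14e_2+\tfrac18e_3 .
$$

The numerator for $Q_3$ is

$$
\tfrac34\big(1+\tfrac12e_1\big)+\tfrac3{16}(1+e_1+e_2+e_3)+\tfrac1{16}(1-e_1+e_2-e_3).
$$

These are equal. Smaller $r$ follows by taking marginals. The likelihood ratio bound follows from $dG_{1/2}/dG_0\le3/2$ and $dG_a/dG_{1/2}\le4$. ∎

**Proof of the lower bounds in Theorem 4.** Put $\epsilon_0=(1-2\alpha)/4$. It suffices to find a prior on the null and a second prior with the following properties. The second achieves the claimed separation with probability at least $1-\epsilon_0$, and the two laws of the data are within $\epsilon_0$ in total variation. We control total variation by Pinsker's inequality and $\mathrm{KL}\le\log(1+\chi^2)$.

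*Step 1: a heterogeneous prior.* Multiply all variables in Theorem 3 by a small constant $b$. The centered error laws then satisfy Assumptions 1 and 2, because $\log(1/|\psi(u)|)\le b^2u^2$. Let $\mu_{(a)}$ be the embedding of the scaled, centered $G_a$, and put

$$
\mu_Q=\tfrac34\mu_{(0)}+\tfrac3{16}\mu_{(1)}+\tfrac1{16}\mu_{(-1)} .
$$

The central moments of $G_a$ of orders two, three and four are $2-a^2$, $2a^3$ and $24-12a^2-3a^4$. Since $l$ is characteristic, the second moments show that $\mu_{(0)}\ne\mu_{(1/2)}$. The fourth moments show that $\mu_Q\ne\mu_{(1/2)}$.

Under the null prior, generate all cells independently by scheme $P$. Under the second prior, switch each cell of $\mathcal A$ independently to scheme $Q$ with probability $\eta$. For bounds on $D$, take $\mathcal A$ to be any $\lfloor K/2\rfloor$ cells. We have

$$
\Psi=K^{-1}\sum_{i\in\mathcal A}\kappa_i\otimes(\mu_i-\mu_{(1/2)}).
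$$

Under Assumption 3, its prior mean has norm at least $c\eta$, and its variance is at most $C\eta/K$. Also, $D^2$ is at least $\|\mu_{(0)}-\mu_{(1/2)}\|^2$ times the product of the total weights of these two types of cell. Each of the bounds $\|\Psi\|\ge c\eta$ and $D^2\ge c\eta$ therefore holds with probability at least $1-C/(K\eta)$.

If $T\le3$, take $\eta=1$. The two laws of the data coincide, which proves the first row.

*Step 2: uniform design with $n\le K$.* The counts have the same law under both priors, and $\mathbb P(n_i=r)\le(n/K)^r/r!$. Conditioning on them and using Theorem 3,

$$
\mathrm{KL}\le K\eta^2\sum_{r\ge4}\frac{(n/K)^r}{r!}\,2\cdot4^r\le C\eta^2n^4/K^3 .
$$

Take $\eta=\min(1,cK^{3/2}/n^2)$. Then $K\eta\ge c\sqrt K$, and Step 1 gives the terms that dominate the third row when $n\le K$.

*Step 3: balanced or uniform design with $n\ge K$.* Set $m=0$. Let $F_\theta$ have density $(1+\theta\chi(y))/(2b)$ on $[-b,b]$, where $\chi=1$ on $[-b/2,b/2]$ and $\chi=-1$ elsewhere. For small $b$ these laws are admissible by Lemma 1. Their embeddings are $\mu_{F_0}+\theta v$ with $v\ne0$. The null uses $F_0$ in every cell.

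Using $F_\theta$ on $\mathcal A$ gives $\|\Psi\|\ge c\theta$ and $\mathrm{KL}\le n\theta^2$. Hence $\rho_\Psi\ge cn^{-1/2}$.

Using $F_{\pm\theta}$ with independent fair signs gives $D\ge c\theta$ with probability at least $1-2/K$. A cell with $r$ responses has

$$
1+\chi^2=\tfrac12\{(1+\theta^2)^r+(1-\theta^2)^r\}\le e^{r^2\theta^4/2},
$$

where $\chi^2$ denotes the divergence. Thus $\mathrm{KL}\le\frac12\theta^4\sum_i\mathbb En_i^2\le\theta^4n^2/K$. Hence $\rho_D\ge cK^{1/4}n^{-1/2}$.

*Step 4: general design.* Put

$$
\tau=\tfrac12\min(1,n/K),\qquad\lambda=\min\{n/K,\ c(\tau/K)^{1/8}\}.
$$

Give cell 1 intensity $C_3n$. Independently make each other cell *heavy*, with intensity $1$, with probability $\tau$. Otherwise make it *light*, with intensity $\lambda$. Let $p$ be proportional to the intensities. Under the null prior all cells follow scheme $P$. Under the second prior the light cells follow scheme $Q$.

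Observe independent Poisson counts with these intensities. Write $\pi_\lambda$ for the Poisson mass function. Cell 1 has the same law under both priors. For each other cell, the joint law of the count and responses has

$$
\chi^2\le\sum_{r\ge4}\frac{\pi_\lambda(r)^2}{\tau\pi_1(r)}\,2\cdot4^r\le C\lambda^8/\tau .
$$

The total divergence is small when $c$ is small. For large $C_3$, the total count is at least $n$ with probability close to one. The first $n$ observations in a random ordering then form an i.i.d. sample, so the bound transfers to the original experiment.

With probability close to one, there are at most $C_3n$ heavy cells and at least $K/4$ light cells with error law $G_0$. On this event $p_1\ge1/3$, and

$$
D^2\ge cK\lambda/n\asymp\min\{1,\ K^{3/4}\min(n,K)^{1/8}/n\}.\qquad∎
$$

**Proof of Proposition 6.** (a) Use Step 1 with $\eta=1$ and $b=1/(10\log K)$. Taylor expansion of the characteristic functions on $[-1,1]$, with the moments computed there, gives

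$$
\|\mu_{(0)}-\mu_{(1/2)}\|\ge cb^2,\qquad\|\mu_Q-\mu_{(1/2)}\|\ge cb^4 .
$$

Now clip every location and error to $[-1/2,1/2]$. The null prior remains on the null, and all noise laws are admissible by Lemma 1. Each variable changes with probability $K^{-5}$. Each centered embedding changes by $O(K^{-5})$, because $\varphi_l$ is Lipschitz. The two laws of the data are thus within $O(K^{-4})$. The prior fluctuations of $\Psi$ are $O_p(K^{-1/2})$, so the argument of Step 1 gives both bounds.

(b) Put $\sigma^2=6\beta$ and $\theta=cK^{-1/4}$. Define $\omega>0$ by $e^{-\sigma^2\omega^2/(2T)}=\theta$. The null noise is $N(0,\sigma^2)$. On $\mathcal A$, multiply its density by $1+\theta(\cos\omega y-e^{-\sigma^2\omega^2/2})$. This adds

$$
\theta e^{-\sigma^2(u^2+\omega^2)/2}\{\cosh(\sigma^2u\omega)-1\}\ge0
$$

to the characteristic function, so the modified Assumption 2 holds. The added term is at least $c\theta$ on $[\omega-1,\omega]$. Since $T\gamma^2<2\sigma^2$,

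$$
\|\Psi\|\ge c\theta e^{-\gamma^2\omega^2/4}=c\,\theta^{1+T\gamma^2/(2\sigma^2)}\gg K^{-1/2}.
$$

Under the null, the average error in a cell is $N(0,\sigma^2/T)$ and is independent of the within-cell differences. Given those differences, $\cos\omega\xi_t$ has conditional mean of modulus at most $\theta$. The likelihood ratio of the differences is therefore $1+O_T(\theta^2)$, and their total divergence is $O_T(K\theta^4)$.

Finally, draw the $m_i$ independently and uniformly from $[-R,R]$. As $R\to\infty$, the first response in each cell becomes uniform and independent of the differences, in total variation, under both hypotheses. The bound thus extends to the full data. ∎

## E Estimation

**Proof of Theorem 5.** *Upper bound.* For $r<T$, let $\widehat M_{ir}$ be the U-statistic in cell $i$ with kernel $\prod_{t=2}^{r+1}(y_1-y_t)$. Its mean is $\int\xi^r\,dF_i$, and its variance is at most $(r+1)(2b)^{2r}/T$. Set

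$$
\widehat\phi_i(u)=\sum_{r<T}\frac{(\mathrm iu)^r}{r!}\widehat M_{ir},\qquad
\widehat\theta=\Big\|K^{-1}\sum_i\kappa_i\otimes\widehat\phi_i\Big\|,
$$

using the norm of $L^2(\nu)$ in the second factor. We have $\int u^{2r}\nu\le2^rr!\,\gamma^{-2r}$ and $K^{-1}\sum_i\|\kappa_i\|^2\le1$. By Taylor's theorem, the bias of the operator inside the norm is at most $(\sqrt2b/\gamma)^T/\sqrt{T!}$. Its standard deviation is at most

$$
n^{-1/2}\sum_{r\ge0}\sqrt{r+1}\,\frac{(2\sqrt2b/\gamma)^r}{\sqrt{r!}}\le Cn^{-1/2}.
$$

*Lower bound.* We match moments of Bernoulli parameters, as in Tian et al. (2017). Let responses in cell $i$ be $b$ times Bernoulli$(a_i)$ variables. Let $\Pi_0$ put mass $2^{-T}\binom{T+1}{j}$ at $j/(T+1)$ for even $j$, and let $\Pi_1$ do the same for odd $j$. Their first $T$ moments agree, so they induce the same law on $T$ responses.

Under the first prior, draw all $a_i$ independently from $\Pi_0$. Under the second, use $\Pi_1$ on $\mathcal A$. Let $d_T$ be the distance between the average centered embeddings under $\Pi_0$ and $\Pi_1$. The prior mean of $\Psi$ is zero in the first case and has norm at least $c_0d_T$ in the second. Its variance is at most $1/K$ in both. The minimax risk is therefore at least $c_0d_T/2-K^{-1/2}$.

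It remains to bound $d_T$. Put $v=bu$ and $s=v/(T+1)$. The centered characteristic function of a cell is $e^{-\mathrm iav}\{1+a(e^{\mathrm iv}-1)\}$. Its integral against $\Pi_0-\Pi_1$ equals

$$
f(v)+\mathrm i(e^{\mathrm iv}-1)f'(v),\qquad f(v)=2^{-T}(1-e^{-\mathrm is})^{T+1}.
$$

The modulus of this expression is at least

$$
2^{-T}|1-e^{-\mathrm is}|^T\big(|e^{\mathrm iv}-1|-|1-e^{-\mathrm is}|\big).
$$

This is positive for small $v>0$, so $d_T>0$ for every $T$.

For large $T$, choose an odd multiple $v_0$ of $\pi$ in $[\sqrt T,\sqrt T+2\pi]$. On $|v-v_0|\le1$, the last factor is at least $1/2$ and $|1-e^{-\mathrm is}|\ge cT^{-1/2}$. On the same interval, $\nu(v/b)\ge e^{-CT}$. Integrating the squared modulus against $\nu$ gives $d_T\ge(CT)^{-T/2}$. Enlarging $C$ covers the remaining values of $T$ and absorbs the factor $c_0/2$.

The threshold follows by comparing $T\log T$ with $\log K$ in the two bounds. ∎
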